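# Prescribing lifting functions: the number of facets of mixed-integer knapsack sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many facets the convex hull of a single mixed-integer constraint can have. Our main tool shows that every nondecreasing integer function computed by a Boolean circuit of size $s$ appears, up to translation and reflection, as a piece of the lifting function of a facet of a 0–1 knapsack polytope with $O(s)$ variables. This lifting function is superadditive on the nonnegative reals. Together with a matching upper bound, this shows that the largest number of facets of a mixed-integer bilinear knapsack set, or of a single-node flow set, with $n$ terms and integer coefficients at most $W$ is $W^{\Theta(n)}$, for $W$ between an absolute constant and $2^{n/\log n}$. The same holds for linear mixed 0–1 knapsack sets when $W$ also exceeds a fixed power of $n$. For unrestricted coefficients, the maximum for each of the three sets is $2^{n^{2-o(1)}}$, whereas a 0–1 polytope has at most $2^{O(n\log n)}$ facets. Each lower bound comes from lifting one seed inequality.

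**Keywords** Mixed-integer programming · Sequence-independent lifting · Bilinear knapsacks · Single-node flow sets · Number of facets

**Mathematics Subject Classification** 90C11 · 90C26 · 90C57 · 52B05

## 1 Introduction

Many of the cutting planes used in mixed-integer programming are derived from a single constraint and the bounds on its variables [7,16]. The standard way to obtain facets of such sets is lifting [15]: one fixes most variables, finds a *seed inequality* for the others, and then releases the fixed variables. The outcome is governed by the perturbation function, or lifting function, of the seed. When this function is superadditive, the variables can be released independently [1,13,21].

Richard and Tawarmalani [19] extended this theory to nonlinear programs. They observed that if the $i$th block of variables can be lifted in $t_i$ ways, then sequence-independent lifting gives $\prod_i t_i$ inequalities. They used this observation to derive exponentially many facets of the mixed-integer bilinear knapsack set from one cover. Lifted flow covers behave similarly [12], and bounded continuous variables in linear knapsacks also admit many liftings [17,18]. These results raise two questions. Which functions occur as perturbation functions of facets? And how large is the family that lifting can produce, compared with the largest possible convex hull description?

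For pure 0–1 sets, the size of that description is well understood. A 0–1 polytope of large dimension $n$ has at most $30(n-2)!$ facets [9,22]. After superexponential lower bounds were found by random constructions [2,10], Castillo and Ferroni [6] gave 0–1 polytopes with at least $(n-\lceil 2\log n\rceil-1)!$ facets. The upper bound does not apply when there are continuous variables. However, the lifted covers of [19, Theorem 30] number at most $2^n(n+1)^n$, and we know of no earlier example in which one of the mixed-integer sets above exceeds $n^{O(n)}$ facets. On the first question, the closest result we know is the construction of extreme group functions with arbitrarily many slopes [3].

In this paper, we show that a piece of the perturbation function of a knapsack facet can be prescribed, using a number of variables proportional to the cost of verifying the prescribed function. We then determine the number of facets of single-constraint sets with $n$ terms and positive integer coefficients at most $W$.

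- For bilinear knapsack sets and single-node flow sets, the maximum is $W^{\Theta(n)}$ when $W_0\le W\le 2^{n/\log n}$, where $W_0$ is an absolute constant. Sequence-independent lifting of one seed attains this order.
- For linear mixed 0–1 knapsack sets, the maximum is $W^{\Theta(n)}$ when $n^C\le W\le 2^{n/\log n}$, for a constant $C$. It is at most $3^{n+o(n)}$ when $W\le n^{1/5}$.
- With no bound on $W$, the maximum for each of these three sets lies between $2^{\Omega(n^2/3^{\log^* n})}$ and $2^{O(n^2)}$.
- Pure 0–1 knapsack polytopes with polynomially bounded coefficients can have $(n-O(\log n\log\log n))!$ facets.

Logarithms are in base two, and $\log^* n$ is the number of times the logarithm must be applied to $n$ to reach a value at most one. The proofs use only elementary polyhedral theory and the prime number theorem.

In Sect. 2, we construct facets with prescribed perturbation functions. In Sect. 3, we lift them. In Sect. 4, we prove the upper bounds, collect the results in Theorem 15, and compare block lifting with lifting one variable at a time. We conclude in Sect. 5.

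## 2 Facets with a prescribed perturbation function

Consider a knapsack set $\{z\in\{0,1\}^p\mid az\le d\}$. We write a seed inequality as $\sigma(z)\ge0$, where $\sigma$ is affine. Its *perturbation function* is

$$P(w)=\min\{\sigma(z)\mid az\le d-w,\ z\in\{0,1\}^p\},\qquad w\in\mathbb R,$$

where $\min\emptyset=\infty$. This function is nondecreasing. We write $\|\cdot\|$ for the $\ell_1$-norm and $|z|$ for the number of ones in a binary vector $z$.

The *length* of a system of integer equations $e_1z=0,\dots,e_kz=0$ is $\sum_i\log(1+\|e_i\|)$. We first recall that a system can be aggregated into one equation; see [4].

**Lemma 1** *A system of length $L$ has an integer linear combination $ez=0$ with the same binary solutions and with $\|e\|<2^L$.*

*Proof* Let $N_1=1$, $N_{i+1}=N_i(1+\|e_i\|)$ and $e=\sum_iN_ie_i$. Then $\sum_{j<i}N_j\|e_j\|=N_i-1$, which gives the bound on $\|e\|$. It also shows that the last nonzero term of $\sum_iN_ie_iz$ cannot be cancelled by the earlier ones. □

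**Definition 2** A *certificate of size* $(V,L)$, with $L$ a positive integer, consists of vectors $A,T,H\in\mathbb Z^V$ of norm at most $2^L$ such that every point of

$$\Gamma=\{(Tz,Hz)\mid z\in\{0,1\}^V,\ Az=0\}$$

other than $(0,0)$ has a positive first coordinate. It *certifies* the function $g(w)=\max\{\eta\mid(\tau,\eta)\in\Gamma,\ \tau\le w\}$, defined for $w\ge0$.

A certified function is nondecreasing and satisfies $g(0)=0$. It is easy to realize it with a valid inequality, but we need a facet. As in [6], we add auxiliary tight points that determine the coefficients. Here these points must be cut out by the same knapsack constraint, and the following vectors make this possible.

**Lemma 3** *Let $r(k)$ be the vector with entries $2^i,2^i,-2^i$ for $i=0,\dots,k$. Every integer in $[-2^k,2^k]$ equals $r(k)v$ for some binary $v$. A linear form that vanishes at all binary solutions of $r(k)v=0$ is a multiple of $r(k)$.*

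*Proof* The first claim follows from binary expansion. For the second, use the solutions that pair an entry $2^i$ with $-2^i$, and those that combine both entries $2^i$ with $-2^{i+1}$. □

**Theorem 4** *Let $g$ have a certificate of size $(V,L)$. Then there are a knapsack set $\{z\in\{0,1\}^p\mid az\le d\}$ with $p\le V+O(L)$ and integer data $1\le a_i\le d\le2^{O(L)}$, a facet-defining inequality $\sigma(z)\ge0$ for its convex hull, a number $\Delta\ge0$, and integers $\Omega,D$ with $\max\{2^L,\Delta\}\le\Omega\le D\le d$, such that*

*(i) $P(-w)=-g(w)$ for $0\le w\le\Omega$;*

*(ii) $P(D-w)=\Delta-g(w)$ for $0\le w\le\Omega$;*

*(iii) $P$ vanishes on $[0,d/2]$ and is superadditive on $\mathbb R_+$.*

*Proof* Let $U=2^L$. We delete every variable whose entries in $A$, $T$ and $H$ are all zero.

*Step 1: a system with two modes.* Let $r=r(L)$ and $r'=r(2L+3)$ have $l$ and $l'$ entries, respectively. Consider binary vectors $\xi=(z,u,\bar u,v,\bar v,\omega)$. Here $z$ is the vector of the certificate, $u$ and $\bar u$ have $l'$ entries, $v$ and $\bar v$ have $l$ entries, and $\omega$ is a scalar. Define the linear forms

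$$
\begin{aligned}
E_1&=7U\,Az+Hz-rv+r'u, &\qquad h&=rv,\\
E_2&=|u|+|\bar u|-l'\omega, & \theta&=Tz-U\omega,\\
E_3&=|v|-|\bar v|+l\omega .
\end{aligned}
$$

Let $E$ be the aggregate of $E_1,E_2,E_3$ given by Lemma 1. All these forms have norm $2^{O(L)}$. The solutions of $E=0$ are of two kinds.

(a) If $\omega=0$, then $u=\bar u=0$. Since $|Hz-rv|<7U$, we get $Az=0$ and $h=Hz$, so $(\theta,h)\in\Gamma$. By Lemma 3, every point of $\Gamma$ arises in this way.

(b) If $\omega=1$, then $v=0$ and $\bar v=\mathbf 1$, so $h=0$ and $\theta\le0$. Every binary $z$ occurs in such a solution, by Lemma 3 and because $|7U\,Az+Hz|\le8U^2$.

Let $Z=\{\xi\mid E=0,\ \theta\le0\}$. Then $0\in Z$, and $h=0$ on $Z$ by Definition 2.

*Step 2: a linear form $\varphi$ that vanishes on $Z$ is a combination of $h,E_1,E_2,E_3$.* These four forms vanish on $Z$, so we may subtract multiples of them from $\varphi$.

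The set $Z$ contains all points supported on $(v,\bar v)$ with $rv=0$ and $|\bar v|=|v|$. Fixing such a $v$ with $|v|=2$ and varying $\bar v$ shows that the coefficients of $\bar v$ in $\varphi$ are equal. We cancel them using $E_3$. By Lemma 3, the coefficients of $v$ now form a multiple of $r$, and we cancel them using $h$.

Next consider the solutions (b) with $z=0$. They are given by $r'u=0$ and $|\bar u|=l'-|u|$. As before, the coefficients of $\bar u$ are equal, and we cancel them using $E_2$. Taking $u=0$ shows that the coefficient of $\omega$ is now zero. By Lemma 3, the coefficients of $u$ form a multiple of $r'$, and we cancel them using $E_1+h$. What remains depends only on $z$, and it is zero by (b).

*Step 3: the facet.* Add a binary variable $\xi_0$ and let

$$S=\{(\xi,\xi_0)\mid \xi_0=0,\ \text{ or } E<0,\ \text{ or }\xi\in Z\}.$$

The polytope $\operatorname{conv}(S)$ is full-dimensional. Hence the affine functions that are nonnegative on $S$ form a pointed cone whose extreme rays are the facets. Those that vanish on $Z\times\{1\}$ form a face $\mathcal C$ of this cone. By Step 2, every member of $\mathcal C$ can be written as

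$$\sigma=\Delta(1-\xi_0)-\lambda h-\mu_1E_1-\mu_2E_2-\mu_3E_3. \tag{1}$$

The five functions on the right are linearly independent. The function $\Delta(1-\xi_0)-h-6UE$ belongs to $\mathcal C$ for large $\Delta$. Therefore some extreme ray of $\mathcal C$ has $\lambda>0$.

In the coordinates $(\Delta,\lambda,\mu)\in\mathbb R^5$, the cone $\mathcal C$ is defined by inequalities with integer coefficients of absolute value $2^{O(L)}$. By Cramer's rule, this ray is generated by an integer vector whose entries have absolute value $2^{O(L)}$. We divide it by $\lambda\ge1$. This gives a facet (1) with $\lambda=1$ and $0\le\Delta\le2^{O(L)}$, where $\Delta\ge0$ because $(0,0)\in S$.

*Step 4: the knapsack.* Define

$$\Omega=U+\lceil\Delta\rceil,\qquad \alpha\xi=(\Omega+2U+1)E+\theta,\qquad D=3\|\alpha\|.$$

No entry of $\alpha$ is zero. Indeed, the entries of $\theta$ have absolute value at most $U$, and a variable absent from $E$ is some $z_i$ with $A_i=H_i=0$ and hence $T_i\neq0$. Also $\|\alpha\|>\Omega$. Since $|\theta|\le2U$, we have for $0\le w\le\Omega$ that

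$$\alpha\xi\le w\iff E<0,\ \text{ or } E=0\text{ and }\theta\le w. \tag{2}$$

In particular, $S$ is the set of binary solutions of $\alpha\xi+D\xi_0\le D$. Complementing the variables with negative coefficients gives a knapsack set of the required form, with $D\le d\le4\|\alpha\|$. This does not change $P$.

Let $\beta=h+\sum_i\mu_iE_i$. If $E<0$, then $\beta\le0$ because $(\xi,1)\in S$. If $E=0$, then $\beta=h$. It follows from (2), (a) and (b) that

$$\max\{\beta\mid\alpha\xi\le w\}=g(w)\qquad(0\le w\le\Omega).$$

In the problem defining $P(-w)$, the points with $\xi_0=1$ thus give the value $-g(w)\le0$, while those with $\xi_0=0$ have $\sigma\ge0$. This proves (i). The constraint defining $P(D-w)$ is $\alpha\xi+D\xi_0\le w$. It forces $\xi_0=0$, which proves (ii).

Since $\lambda=1$, the facet is not $\xi_0\le1$, so it contains a point of $S$ with $\xi_0=0$. That point leaves an unused capacity of at least $2\|\alpha\|\ge d/2$. Hence $P=0$ on $[0,d/2]$. Finally, let $0\le w_1\le w_2$. If $w_1\le d/2$, then $P(w_1)+P(w_2)\le P(w_1+w_2)$ by monotonicity. Otherwise $P(w_1+w_2)=\infty$. This proves (iii). □

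**Corollary 5** *Let $g:\{0,\dots,2^m-1\}\to\mathbb Z_+$ be nondecreasing with $g(0)=0$. Suppose it is computed in binary by a Boolean circuit of fan-in two with $s$ gates, counting inputs and outputs. Then Theorem 4 applies to the step function that extends $g$, with $p=O(s)$ and $d\le2^{O(s)}$.*

*Proof* The equations $z_1+z_2=2z_3+z_4$ and $z_1+z_2=1$ model conjunction and negation. We complement the variables that equal one on input $0$. This makes the system homogeneous and does not affect the input and output bits. Its length is $O(s)$. Let $A$ be its aggregate, and let $Tz$ and $Hz$ be the input and the output. □

We will apply Theorem 4 to quadratic functions, for which linear equations give better bounds than Corollary 5. An *$m$-bit register* is a form $\sum_{i<m}2^iz_i$. An *$m$-squarer* is a homogeneous system in binary variables with an $m$-bit register $t$ and a $2m$-bit register $s$, such that the values of $(t,s)$ at its solutions are exactly the pairs $(\tau,\tau^2)$ with $0\le\tau<2^m$. The next construction follows the modular and recursive ideas of fast multiplication [11,20].

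**Proposition 6** *For $m\ge2$, there is an $m$-squarer with $O(V(m))$ variables and length $O(L(m))$ for each of the two choices*

$$V(m)=m\log m,\quad L(m)=m; \tag{3}$$

$$V(m)=L(m)=m\,3^{\log^*m}. \tag{4}$$

*Proof* Take binary variables $b_\tau$ for $0\le\tau<2^m$, and the equations

$$\sum_{\tau\ge1}b_\tau=b_0,\qquad t=\sum_\tau\tau b_\tau,\qquad s=\sum_\tau\tau^2b_\tau.$$

This *table* is an $m$-squarer with $O(2^m)$ variables and length $O(m)$.

Now let $m$ exceed a large constant $m_0$, and put $m'=\lceil\log m\rceil+3$. By the prime number theorem, the interval $[2^{m'-1},2^{m'})$ contains $k=\lceil2m/(m'-1)\rceil\le3m/m'$ distinct primes $p_1,\dots,p_k$. Their product $N$ satisfies $2^{2m}\le N\le2^{3m}$. Choose $0\le c_i<N$ congruent to $1$ modulo $p_i$ and to $0$ modulo the other primes.

Take $k$ disjoint $m'$-squarers with registers $(t_i,s_i)$. Add the registers $t$ and $s$, two further $m$-bit registers $q$ and $q'$, and the equations

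$$t+Nq=\sum_ic_it_i,\qquad s+Nq'=\sum_ic_is_i.$$

Every solution has $s\equiv s_i=t_i^2\equiv t^2\pmod{p_i}$ for all $i$. Since $s$ and $t^2$ lie in $[0,N)$, they are equal. Conversely, given $t$, set $t_i=t\bmod p_i$, $s_i=t_i^2$ and $s=t^2$. The required values of $q$ and $q'$ are nonnegative integers below $k2^{2m'}\le2^m$. We have thus built an $m$-squarer.

This reduction adds $5m$ variables and $O(m)$ to the length. So if the $m'$-squarer has at most $\nu m'$ variables, the $m$-squarer has at most $(3\nu+O(1))m$. The same recursion holds for the length.

For (3), apply the reduction twice, stopping earlier if the size is at most $m_0$, and then use tables. Each table has $O(\log m)$ variables and a length proportional to its number of input bits. For (4), apply the reduction until the size is at most $m_0$. This takes at most $\log^*m$ rounds, because $m'/2\le\log(m/2)$. □

Lattice points on a parabola were used in [14] to obtain 0–1 polytopes with large planar projections; see also [5] for parametric problems with many breakpoints. Proposition 6 supplies such points with one equation in a nearly linear number of variables.

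## 3 Application to knapsack sets

For integers $1\le a_j\le d$, we consider the sets

$$
\begin{aligned}
B&=\Big\{(x,y)\in\{0,1\}^n\times[0,1]^n\ \Big|\ \textstyle\sum_ja_jx_jy_j\le d\Big\},\\
F&=\Big\{(x,y)\in\{0,1\}^n\times[0,1]^n\ \Big|\ \textstyle\sum_ja_jy_j\le d,\ y\le x\Big\},\\
M&=\Big\{y\in[0,1]^n\ \Big|\ \textstyle\sum_ja_jy_j\le d,\ y_j\in\{0,1\}\text{ for }j\in I\Big\}.
\end{aligned}
$$

These are the bilinear knapsack set, the single-node flow set and the mixed 0–1 knapsack set. We write $K$ for $M$ when $I=\{1,\dots,n\}$. Their convex hulls $PB$, $PF$, $PM$ and $PK$ are full-dimensional polytopes.

Every facet of a face of a polytope is the intersection of that face with a facet of the polytope. Hence a polytope has at least as many facets as any of its faces. In particular, adding terms cannot reduce the number of facets. Throughout this section, $(V(m),L(m))$ is either of the pairs (3) and (4).

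### 3.1 Sequence-independent lifting for bilinear knapsack and flow sets

**Proposition 7** *For $m\ge2$ and $q\ge1$, there are polytopes $PB$ and $PF$ with $O(V(m))+q$ terms, coefficients at most $2^{O(L(m))}$, and at least $(2^m-1)^q$ facets.*

*Proof* Let $R=2^m$. An $m$-squarer and Lemma 1 give a certificate for

$$\Gamma=\{(\tau,\,2R\tau-\tau^2)\mid\tau=0,\dots,R-1\}.$$

Take $a,d,\sigma,\Delta,\Omega,D$ from Theorem 4, and note that $\Omega\ge\|T\|=R-1$. Consider the set $B$ with coefficients $a_1,\dots,a_p$, followed by $q$ coefficients equal to $D$. Fixing the first $p$ continuous variables at one gives a face of $PB$, namely the convex hull of

$$X=\Big\{(z,x,y)\in\{0,1\}^{p+q}\times[0,1]^q\ \Big|\ az+\textstyle\sum_{j=1}^qDx_jy_j\le d\Big\}.$$

For $k=0,\dots,R-2$, let $\ell_k(w)=(2R-2k-1)w+k(k+1)$. For every integer $\tau$,

$$\ell_k(\tau)-(2R\tau-\tau^2)=(\tau-k)(\tau-k-1)\ge0.$$

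Since $\ell_k$ is increasing, $\ell_k\ge g$ on $\mathbb R_+$, with equality at $k$ and $k+1$. Therefore

$$\Delta-\ell_k(w)\le P(D-w)\qquad(0\le w\le D). \tag{5}$$

For $w\le\Omega$ this follows from Theorem 4(ii), and equality holds at $k$ and $k+1$. For $w>\Omega$ the left side is negative, because $\ell_k(w)\ge w>\Delta$.

Define

$$\varphi_k(x,y)=\big(\Delta-k(k+1)\big)x-(2R-2k-1)D(1-y).$$

Then $\varphi_k(x,y)\le P(Dxy)$ on $\{0,1\}\times[0,1]$. This is (5) when $x=1$, and it is clear when $x=0$. By superadditivity, every point of $X$ satisfies $\sigma(z)\ge P(\sum_jDx_jy_j)\ge\sum_jP(Dx_jy_j)$. Hence

$$\sigma(z)\ge\sum_{j=1}^q\varphi_{k_j}(x_j,y_j) \tag{6}$$

is valid for $X$ for every choice of $k_1,\dots,k_q$.

We show that (6) defines a facet of $\operatorname{conv}(X)$. Consider an affine function that vanishes at all its tight points. When all pairs are at $(0,1)$, it is a multiple of $\sigma$, because the seed is a facet. We subtract the same multiple of the slack of (6). What remains is a sum of affine functions of single pairs, each vanishing at $(0,1)$.

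By the equality cases of (5), there are tight points with pair $j$ at $(1,1-k_j/D)$ and at $(1,1-(k_j+1)/D)$, and with all other pairs at $(0,1)$. The $j$th function thus vanishes at three affinely independent points, so it is zero. This proves that (6) is a facet. Different choices of the $k_j$ give nonproportional inequalities, so we obtain $(R-1)^q$ facets.

For $PF$, use the face on which $y_i=x_i$ for the first $p$ terms. Replace $\varphi_k$ by $(\Delta-\ell_k(D))x+(2R-2k-1)Dy$, which has the same values when $x=1$. The argument then applies with $(0,0)$ in place of $(0,1)$. □

*Example 8* For $m=2$, we have $\Gamma=\{(0,0),(1,7),(2,12),(3,15)\}$, and the lines $\ell_k$ are $7w$, $5w+2$ and $3w+6$. Each pair chooses one of these lines, which gives $3^q$ facets. When the seed is a cover with $p$ items, as in [19, Theorem 30], each pair has at most $p+1$ choices. With (4), a seed with $p$ items offers $2^{p^{1-o(1)}}$ choices. □

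### 3.2 Simultaneous lifting for linear knapsack sets

In a linear knapsack, a continuous variable has only one coefficient, so it cannot choose a line by itself. We use two variables for each line. The construction relies on the correspondence between liftings and piecewise linear estimators of $P$ described in [17,18] and [19, Example 11].

**Proposition 9** *Let $m\ge2$, let $q$ be a power of two, and put $m'=m+\log(2q)$. There is a polytope $PM$ with $O(V(m'))$ binary variables, $2q-1$ continuous variables, coefficients at most $2^{O(L(m'))}$, and at least $(2^m-1)^{q-1}$ facets.*

*Proof* Let $R=2^m$ and

$$\Gamma=\{(2Ri+e,\ 4R^2i^2+4Rie+2Re-e^2)\mid i,e\in\mathbb Z,\ 0\le i<q,\ 0\le e<R\}.$$

With $\tau=2Ri+e$, the second coordinate equals $\tau^2-2e^2+2Re$. We therefore obtain a certificate from an $m'$-squarer for $\tau$, an $m$-squarer for $e$, a register for $i$, and the equation $\tau=2Ri+e$. We apply Theorem 4, noting that $\Omega\ge2^{m'}-1\ge(2q-1)R$, and consider the constraint

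$$az+R\sum_{j=1}^{2q-1}y_j\le d+(2q-1)R.$$

Put $k_0=0$ and choose any $k_1,\dots,k_{q-1}\in\{0,\dots,R-2\}$. Define a continuous function $G$ on $[0,(2q-1)R]$ by

$$G(2Ri+e)=4R^2i^2+(4Ri+2R-2k_i-1)e+k_i(k_i+1)\qquad(0\le e\le R),$$

and by linear interpolation on the remaining intervals. Its slope on $[2Ri,2Ri+R]$ lies in $(4Ri,\,4Ri+2R)$. Its slope on the next interval is

$$4Ri+3R+\frac{k_{i+1}(k_{i+1}+1)-(R-k_i)(R-k_i-1)}{R}\in(4Ri+2R,\ 4Ri+4R).$$

Thus $G$ is increasing and convex, and $G(0)=0$. At a point of $\Gamma$, it exceeds the second coordinate by $(e-k_i)(e-k_i-1)\ge0$. Hence $G\ge g$, with equality at $2Ri+k_i$ and $2Ri+k_i+1$ for each $i$.

Let $\beta_j=G(jR)-G((j-1)R)$ and $w=R\sum_j(1-y_j)$. Since the $\beta_j$ increase, $\sum_j\beta_j(1-y_j)\ge G(w)$. Equality holds when the variables are lowered from one to zero in the order of their indices. By Theorem 4(i), feasible points satisfy $\sigma(z)\ge-g(w)$. Therefore

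$$\sigma(z)+\sum_j\beta_j(1-y_j)\ge0 \tag{7}$$

is valid.

Consider an affine function that vanishes at all tight points of (7). After subtracting a multiple of the slack of (7), it has the form $\sum_j\beta'_j(1-y_j)$. When the variables are lowered in order, this is a function of $w$ that is affine between consecutive multiples of $R$. It vanishes at two points of each interval $[2Ri,2Ri+R]$, hence on these intervals, and hence at $0,R,\dots,(2q-1)R$. So $\beta'=0$, and (7) is a facet. Different choices of the $k_i$ give different facets. □

The same method gives a version of the result of [6] for knapsack polytopes.

**Proposition 10** *For $m\ge2$ and $q<2^m$, there is a polytope $PK$ with $O(V(m))+q$ variables, coefficients at most $2^{O(L(m))}$, and at least $q!$ facets.*

*Proof* Apply Theorem 4 to $\Gamma=\{(\tau,\tau^2)\mid0\le\tau<2^m\}$, and consider $az+\sum_{j=1}^qy_j\le d+q$ with $y$ binary. A sum of $\tau$ distinct positive odd numbers is at least $\tau^2$. By Theorem 4(i), the inequality

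$$\sigma(z)+\sum_{j=1}^q(2j-1)(1-y_{\pi(j)})\ge0$$

is therefore valid for every permutation $\pi$. For each $\tau\le q$, it has a tight point at which the zero entries of $y$ are $y_{\pi(1)},\dots,y_{\pi(\tau)}$. Together with the tight points of the seed at $y=\mathbf 1$, these points show that it is a facet. □

## 4 Upper bounds and the reach of lifting

We now show that these constructions have the right order. In this section, $Q$ is one of the four polytopes, with $n$ terms and coefficients at most $W$, where $W\ge2$. We write $f(Q)$ for its number of facets. We begin with two standard counting arguments; compare [9,22].

**Proposition 11** *We have $f(Q)\le(2n+1)!\,W^n$ and $f(Q)\le2^{O(n^2)}$. Moreover, $f(PK)\le(n+1)!$.*

*Proof* Once the binary variables are fixed, the feasible set is a box cut by one linear inequality. So a vertex of $Q$ has at most one fractional coordinate $y_j$, and $a_jy_j$ is an integer. There are at most $(n+1)4^n$ vertices, and each facet is spanned by at most $2n$ of them. This gives the second bound.

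Scaling each continuous $y_j$ by $a_j$ turns $Q$ into a lattice polytope of dimension $N\le2n$ and volume at most $W^n$. A triangulation on its vertices has at most $N!\,W^n$ simplices, and every facet of $Q$ contains a facet of one of them. This gives the first bound. For $PK$, the dimension is $n$ and the volume is at most one. □

Removing the factorial requires information on the coefficients of facets. We call the variables of one term a *block*. By the preceding proof, we may restrict each continuous $y_j$ to multiples of $1/a_j$. Then

$$Q=\operatorname{conv}\Big\{\zeta\in X_1\times\dots\times X_n\ \Big|\ \rho(\zeta):=\textstyle\sum_j\rho_j(\zeta_j)\le d\Big\},$$

where $X_j$ is a set of at most $2W+2$ *states* in $\mathbb R$ or $\mathbb R^2$, and $\rho_j$ takes values in $\{0,\dots,W\}$. The *type* of block $j$ is $(X_j,\rho_j)$. There are at most $2W$ types. Below, tight points are taken from this finite set.

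Let $\sum_jc_j\zeta_j\le\delta$ define a facet, and choose $\lambda\ge0$ minimizing

$$\psi(\lambda)=\lambda d+\sum_j\max_{s\in X_j}\big(c_js-\lambda\rho_j(s)\big).$$

Let $\bar c_j(s)\ge0$ be the amount by which state $s$ falls short of the $j$th maximum. Then

$$c\zeta=\psi(\lambda)-\lambda\big(d-\rho(\zeta)\big)-\sum_j\bar c_j(\zeta_j). \tag{8}$$

Two blocks are in the same *class* if they have the same type and their functions $\bar c_j$ have the same zero set. Since $\bar c_j$ is affine in $y_j$ for each value of $x_j$, a type splits into at most 16 classes. The first part of the next lemma is a one-row proximity argument of the kind used in [8].

**Lemma 12** *(i) At a tight point $\zeta$, at most $2W$ blocks have $\bar c_j(\zeta_j)>0$. (ii) If block $j$ has state $s$ at a tight point, then fewer than $2W$ blocks $i$ of its class have $\bar c_i(s)<\bar c_j(s)$.*

*Proof* (i) The right derivative of $\psi$ at $\lambda$ is nonnegative. So choosing in each block a zero of $\bar c_j$ with the smallest $\rho_j$ gives a feasible point. If $\lambda=0$, then (8) shows that all $\bar c_j(\zeta_j)$ vanish.

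If $\lambda>0$, the left derivative is nonpositive, so the zeros with the largest $\rho_j$ have total load at least $d$. Changing one block at a time, we find $\zeta^*$ with all $\bar c_j(\zeta^*_j)=0$ and $d-W\le\rho(\zeta^*)\le d$. By (8), $\rho(\zeta)\ge\rho(\zeta^*)$. Thus the integers $\epsilon_j=\rho_j(\zeta_j)-\rho_j(\zeta_j^*)\in[-W,W]$ have their sum in $[0,W]$.

Remove nonempty sets of blocks with $\sum\epsilon_j=0$ for as long as possible. Every removed block has $\bar c_j(\zeta_j)=0$. Otherwise, replacing $\zeta$ by $\zeta^*$ on its set would preserve the load and increase $c\zeta$.

Order the remaining blocks by taking a positive $\epsilon_j$ when the partial sum is nonpositive, and a negative one otherwise, until only one sign is left. All partial sums lie in $[-W,W]$. They are distinct, including the empty sum, so at most $2W$ blocks remain.

(ii) We may assume $\bar c_j(s)>0$. If such a block $i$ had $\bar c_i(\zeta_i)=0$, exchanging the states of $i$ and $j$ would preserve the load and increase $c\zeta$, by (8). So all these blocks, and $j$ itself, are counted in (i). □

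**Proposition 13** *We have $f(Q)\le W^{O(n)}$.*

*Proof* At most $n(2W+2)^2$ facets involve only one block. For any other facet, the states that a block takes at tight points affinely span the space of that block.

The function $\bar c_j-\lambda\rho_j$ is affine with linear part $-c_j$. Hence, for the given facet, $c_j$ is determined by the class of $j$, at most three of these states, and the values of $\bar c_j$ at them. By Lemma 12(ii), each value is among the $2W$ smallest for its class and state. Therefore the blocks can be partitioned into at most

$$\kappa=32W\big(2W(2W+2)\big)^3=O(W^7)$$

parts, within each of which the type and $c_j$ are constant.

Fix such a partition, and map each point to the sums of its states over the parts. The image lies in a space of dimension at most $2\kappa$, and each coordinate takes at most $nW+1$ values. The images of the tight points span a hyperplane, so at most $2\kappa$ of them determine the facet. Thus each partition accounts for at most

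$$(nW+1)^{4\kappa^2} \tag{9}$$

facets. There are at most $\kappa^n$ partitions. If $W\le n^{1/15}$, then (9) is $2^{O(n)}$ and the claim follows. Otherwise $(2n+1)!\le W^{O(n)}$, and Proposition 11 applies. □

**Proposition 14** *If $Q$ is $PM$ or $PK$, then $f(Q)\le3^n(nW)^{O(W^4)}$.*

*Proof* At most $2n$ facets involve only one variable. Consider any other facet. Each $\bar c_j(y)$ is $0$, $\beta_jy$ or $\beta_j(1-y)$ with $\beta_j>0$, so there are at most $3^n$ ways to assign the classes.

In a class of the second or third kind, take a block with the largest $\beta_j$. It takes at least two states at tight points, and $\bar c_j$ is positive at one of them. By Lemma 12(ii), fewer than $2W$ blocks of the class have a smaller $\beta_i$. Over all classes, there are at most $8W^2$ such exceptional blocks. They can be chosen in at most $(n+1)^{8W^2}$ ways. Making each of them a separate part gives a partition with $O(W^2)$ parts, to which (9) applies. □

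Let $f_B(n,W)$ be the largest number of facets of a polytope $PB$ with $n$ terms and coefficients at most $W$. Define $f_F$, $f_M$ and $f_K$ in the same way, and write $W=\infty$ when the coefficients are unrestricted.

**Theorem 15** *There are positive constants $c$, $C$ and $W_0$ such that the following hold for all large $n$.*

*(i) If $W_0\le W\le2^{n/\log n}$, then $f_B(n,W)$ and $f_F(n,W)$ lie between $W^{cn}$ and $W^{Cn}$.*

*(ii) If $n^C\le W\le2^{n/\log n}$, then $W^{cn}\le f_M(n,W)\le W^{Cn}$.*

*(iii) Each of $f_B(n,\infty)$, $f_F(n,\infty)$ and $f_M(n,\infty)$ lies between $2^{cn^2/3^{\log^*n}}$ and $2^{Cn^2}$.*

*(iv) If $W\ge n^C$, then $(n-\lceil C\log n\log\log n\rceil)!\le f_K(n,W)\le(n+1)!$.*

*(v) If $W\le n^{1/5}$, then $f_K(n,W)\le f_M(n,W)\le3^{n+o(n)}$.*

*Proof* The upper bounds are Propositions 11, 13 and 14. For the lower bounds, let $\varepsilon>0$ be a small constant.

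For (i) and (ii), use (3) with $m=\lfloor\varepsilon\log W\rfloor$, and let $q$ be the largest power of two not exceeding $n/4$. Since $m\le\varepsilon n/\log n$, the seeds in Propositions 7 and 9 have at most $n/2$ variables. The coefficients are at most $2^{O(m)}\le W$ in Proposition 7. They are at most $2^{O(m+\log n)}\le W$ in Proposition 9, provided $C$ is large. As $q>n/8$, both propositions give $W^{\Omega(n)}$ facets.

For (iii), use (4) with $m=\lfloor\varepsilon n/3^{\log^*n}\rfloor$ and the same $q$. Again the seeds have at most $n/2$ variables, and we obtain $2^{\Omega(mn)}$ facets.

For (iv), use (3) in Proposition 10 with $m=\lceil\log(n+1)\rceil$. The seed has $O(\log n\log\log n)$ variables, and we let $q$ be the number of remaining variables. □

Richard and Tawarmalani remarked that facets of bilinear knapsacks have more varied coefficients than those of linear knapsacks. Parts (i), (ii) and (v) quantify this difference. For $W_0\le W\le n^{1/5}$, the maxima are $W^{\Theta(n)}$ and $2^{O(n)}$, respectively. For $n^C\le W\le 2^{n/\log n}$, both are $W^{\Theta(n)}$.

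The theorem also restricts what a complete description can look like. Suppose the members of a family of inequalities are determined by the instance and by a bounded number of subsets, orderings and maps of $\{1,\dots,n\}$ into itself. Such a family has $n^{O(n)}$ members, so it cannot describe $PB$, $PF$ or $PM$ in general.

A similar conclusion holds for *scalar lifting*. By this we mean fixing variables at their bounds, taking as seed a facet of the resulting restriction (assumed full-dimensional), and releasing one scalar variable at a time with the strongest valid coefficient.

**Corollary 16** *Let $W\le2^{n/\log n}$ satisfy $\log W/\log n\to\infty$, and let $k=o(\sqrt{n\log W})$. For the polytopes constructed in Theorem 15(i) and (ii), scalar lifting from all seeds with at most $k$ variables yields only a fraction $W^{-\Omega(n)}$ of the facets.*

*Proof* There are at most $3^{2n}$ restrictions and $(2n)!$ orders. A restriction in at most $k$ variables has at most $(k+1)2^k$ extreme points, and hence $2^{O(k^2)}$ facets. These choices determine the lifted inequality. Their number is $2^{O(n\log n+k^2)}=W^{o(n)}$. □

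For instance, when $\log W=\log^2n$, the corollary covers all seeds with up to $\sqrt n$ variables. In contrast, the $W^{\Omega(n)}$ inequalities (6) come from one seed with $O(\log^2n\log\log n)$ variables, by lifting pairs independently.

## 5 Conclusion

We have shown that a piece of the perturbation function of a knapsack facet can be prescribed at a cost proportional to the size of a certificate, while the function remains superadditive on $\mathbb R_+$. Within the ranges of Theorem 15, this determines the largest number of facets of bilinear knapsack, single-node flow and mixed 0–1 knapsack sets up to a constant factor in the exponent. For the first two sets, sequence-independent lifting of one seed attains that order.

For unrestricted coefficients, our bounds on the exponent differ by a factor $O(3^{\log^*n})$, so we have not proved that the maximum is $2^{\Theta(n^2)}$. An $m$-squarer with $O(m)$ variables and length $O(m)$ would close this gap. We have also not determined the constant in the exponent of $W^{\Theta(n)}$. Finally, our instances are worst-case constructions, and the results do not measure how much an individual facet improves a relaxation.
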